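# A Gaussian characterization of root-$n$ risk estimation for heavy-tailed losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study risk minimization when nothing is known about the distribution except a bound $v$ on the variances of the losses. The class of losses is assumed countable, with finite oscillation between any two points. We prove that all risks can be estimated simultaneously at the rate $n^{-1/2}$, for every $v$, if and only if, for every $v$, Talagrand's $\gamma_2$ functional is bounded over the distributions that obey the variance bound. The same condition characterizes root-$n$ risk minimization with arbitrary known penalties. Under it, minimizing Catoni's estimator with a bounded truncation function gives a sub-Gaussian excess risk, with no assumption on sup-norm entropy or on moments of an envelope.

The constant can be exponentially larger than its Gaussian counterpart. Over all classes whose normalized worst-case Rademacher averages are at most $w$, the best constant in front of $\sqrt{v/n}$, for $v\ge1$ and large $n$, is $\exp((1/8+o(1))w^2)$. Averages that stay below $(1-\eta)\sqrt{2\log n}$ still determine the minimax rate of estimation, taken uniformly over $v\ge1$. At $\sqrt{2\log n}+O(1)$, there may be no uniformly consistent procedure.

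## 1. Introduction

Losses arising in regression and clustering may have a finite variance and no further moments. Empirical averages are then unreliable, and it is natural to minimize a robust estimate of the risk instead. We ask for which classes of losses a variance bound, with no other information, suffices for the usual rate $n^{-1/2}$.

Let $X_1,\dots,X_n$ be independent with law $P$ on a measurable space $\mathcal X$, and let $P_n$ be their empirical measure. Let $\mathcal F$ be a class of real measurable functions on $\mathcal X$. The *risk* of $f$ is $Pf=\mathbb Ef(X_1)$, and its *excess risk* is $Pf-\inf_{g\in\mathcal F}Pg$. Throughout, $\mathcal F$ is countable and
$$\sup_{f\in\mathcal F}|f(x)-f(x')|<\infty\qquad\text{for all }x,x'\in\mathcal X. \tag{1}$$
Condition (1) requires neither integrability nor uniformity in $x,x'$. It holds for nonnegative losses whose supremum is finite at each point. The statistician knows only that $P$ belongs to
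$$\mathcal P_v=\{P:\ v(P)\le v\},\qquad v(P)=\sup_{f\in\mathcal F}\operatorname{Var}_P(f).$$

Let $\phi$ be nondecreasing and $1$-Lipschitz, with $|\phi|\le1$ and $|\phi(x)-x|\le x^2/2$. Examples are clipping to $[-1,1]$ and the narrowest truncation function of Catoni [7]. For $\alpha>0$, *Catoni's estimator* $\hat\mu_f$ is a root $\mu$ of
$$\sum_{i=1}^n\phi\big(\alpha(f(X_i)-\mu)\big)=0 .$$
We write $\hat f$ for a minimizer of $\hat\mu_f$ over $\mathcal F$. If none exists, one takes an approximate minimizer and adds its tolerance to the bounds.

Brownlees, Joly and Lugosi [6] introduced this procedure, with a logarithmically growing $\phi$. For a pseudometric space $(T,d)$, let
$$\gamma_\beta(T,d)=\inf\ \sup_{t\in T}\sum_{j\ge0}2^{j/\beta}\operatorname{diam}A_j(t).$$
The infimum is over increasing sequences of partitions, the first one trivial and the $j$th with at most $2^{2^j}$ cells, and $A_j(t)$ is the cell containing $t$. For suitable $\alpha$ and large $n$, Theorem 1 of [6] bounds the excess risk, with probability $1-3\delta$, by a constant times
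$$\sqrt{\frac{v\log(1/\delta)}n}+\log\frac2\delta\left(\frac{\gamma_2(\mathcal F,L_2(P))}{\sqrt n}+\frac{\gamma_1(\mathcal F,L_\infty)}n\right). \tag{2}$$
The $\gamma_2$ term is the one expected from Gaussian data. The last term forces the differences between losses to be uniformly bounded, a limitation noted in [6]. Their second theorem avoids it, but requires control of $\gamma_2$ under the empirical metric.

We show that the last term of (2) can be dropped once $\gamma_2$ is bounded over all distributions of bounded variance, and that this condition is also necessary for uniform risk estimation. The dependence on $\gamma_2$, however, becomes exponential. This is unavoidable for any procedure, and in the worst case Catoni's estimator attains the best exponent.

The main step is geometric. If the envelope of the class is too heavy, we find a finite set of points on which many losses have nearly maximal norm and nearly disjoint supports. The Gaussian complexity of such a configuration is large. A bound on this complexity therefore implies a tail bound for the envelope.

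**Remark (Earlier work on heavy tails).** Lugosi and Mendelson [15], Minsker [17], Mathieu and Minsker [16], and Oliveira and Resende [18] bound the error of robust estimators by Rademacher-type averages of the heavy-tailed sample. Høgsgaard and Paudice [12] use sample-dependent discretizations. These quantities are not determined by the $L_2(P)$ geometry of the class. Bartl and Mendelson [3] obtain a bound linear in $\gamma_2$, but their estimator is given the $L_2(P)$ distances up to a constant factor, and they assume an $L_4$–$L_2$ norm equivalence. We use neither assumption.

**Remark (Gaussian characterizations).** Giné and Zinn [11] proved that a uniformly bounded class satisfies the central limit theorem uniformly over all laws exactly when it is uniformly pregaussian. Sheehy and Wellner [20] studied smaller families of laws, with integrability conditions on the envelope. In [11], every empirical measure is itself an admissible law. This fails for $\mathcal P_v$, since $v(P_n)$ may be much larger than $v(P)$. For an arbitrary family of laws, even uniformly bounded metric entropy does not imply learnability, as shown by Dudley, Kulkarni, Richardson and Zeitouni [9].

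Section 2 states the results and Section 3 proves them. Section 4 gives applications to ordinary empirical risk minimization and to mean estimation in normed spaces. The standard inequalities that we use are listed in the Appendix as (A1)–(A6).

## 2. Main results

The letters $C,c$ denote positive universal constants, and $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. Let $d_P(f,g)=\operatorname{Var}_P(f-g)^{1/2}$, which is at most the $L_2(P)$ distance, and put
$$\Gamma(v)=\frac1{\sqrt v}\sup_{P\in\mathcal P_v}\gamma_2(\mathcal F,d_P).$$
The minimax error of uniform risk estimation is
$$R_n(v)=\inf_{\hat\mu}\ \sup_{P\in\mathcal P_v}\mathbb E\sup_{f\in\mathcal F}|\hat\mu(f)-Pf|,$$
where the infimum is over all estimators.

A class of nonnegative losses containing $0$ is trivially learnable, however large it is. For a converse about risk minimization we therefore allow penalties. A *penalty* is a map $\mathrm{pen}:\mathcal F\to\mathbb R$ such that $\inf_f(f(x)+\mathrm{pen}(f))>-\infty$ for all $x$. Let
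$$\mathcal E_n(v)=\sup_{\mathrm{pen}}\ \inf_{\tilde f}\ \sup_{P\in\mathcal P_v}\mathbb E\Big[P\tilde f+\mathrm{pen}(\tilde f)-\inf_{f\in\mathcal F}\big(Pf+\mathrm{pen}(f)\big)\Big],$$
where $\tilde f$ ranges over all rules with values in $\mathcal F$. Approximate minimization of $\hat\mu+\mathrm{pen}$ shows that $\mathcal E_n(v)\le2R_n(v)$.

**Theorem 1.** *Let $v>0$.*

*(i) Suppose that $\Gamma(2v)<\infty$, and set $\Delta=\exp(C+C\Gamma(2v)^2)$. Let $P\in\mathcal P_v$, $\delta\in(0,1)$ and $\alpha>0$. Under the condition*
$$r:=C\left(\alpha v+\frac{\Delta+\log(2/\delta)}{n\alpha}\right)\le\frac1\alpha, \tag{3}$$
*with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}|\hat\mu_f-Pf|\le r\qquad\text{and}\qquad P\hat f-\inf_{f\in\mathcal F}Pf\le2r. \tag{4}$$
*Moreover, $R_n(v)\le\Delta\sqrt{v/n}$ for all $n$.*

*(ii) Whether or not $\Gamma(v)$ is finite,* $\ \liminf_{n\to\infty}\sqrt{n/v}\ \mathcal E_n(2v)\ge c\,\Gamma(v)$.

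The choice $\alpha=\sqrt{(\Delta+\log(2/\delta))/(nv)}$ gives
$$r=2C\sqrt{\frac{v(\Delta+\log(2/\delta))}n}\qquad\text{for }n\ge2C(\Delta+\log(2/\delta)). \tag{5}$$
The choice $\alpha=\sqrt{\log(2/\delta)/(nv)}$ does not depend on the class. It gives $r$ at most of order $\sqrt{v/n}\,(\Delta+\sqrt{\log(2/\delta)})$.

**Corollary 2.** *The following are equivalent.*

1. *$\Gamma(v)<\infty$ for every $v>0$.*
2. *$R_n(v)=O(n^{-1/2})$ for every $v>0$.*
3. *$\mathcal E_n(v)=O(n^{-1/2})$ for every $v>0$.*

To treat slower rates and to identify the exponent, we use a finite-sample complexity. For points $x_1,\dots,x_t$, not necessarily distinct, with empirical measure $Q$, let
$$\rho(x_1,\dots,x_t)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1{\sqrt t}\sum_{i=1}^t\varepsilon_i(f(x_i)-Qf)\Big|.$$
Define
$$W_n=\sup_{t\le n}\ \sup_{x_1,\dots,x_t}\frac{\rho(x_1,\dots,x_t)}{\sqrt{\max(1,v(Q))}},\qquad R_n^*=\sup_{v\ge1}\frac{R_n(v)}{\sqrt v}.$$
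Both quantities take into account all variance levels $v\ge1$.

**Theorem 3.** *For every class and every $n$, $R_n^*\ge W_n/(17\sqrt n)$.*

*Conversely, for each $\eta\in(0,1)$ there is a number $m_0(\eta)$ with the following property. Suppose that, for a single integer $m\ge m_0(\eta)$,*
$$W_m\le(1-\eta)\sqrt{2\log m}. \tag{6}$$
*Then, for all $n$, all $v\ge1$ and all $P\in\mathcal P_v$,*
$$\mathbb E\sup_{f\in\mathcal F}|P_nf-Pf|\le15(1+W_n)\sqrt{\frac{mv}n}, \tag{7}$$
*and (3) implies (4), with probability at least $1-\delta$, for $\Delta=(1+W_n)^2\sqrt m$.*

Thus (6), checked at one sample size, determines the minimax rate $R^*_n$ at all sample sizes.

If $W_n\le w$ for all $n$, then (6) holds with $m=\exp((1/2+o(1))w^2)$ as $w\to\infty$. The constant that multiplies $\sqrt{v/n}$ in (5) is then
$$\sqrt\Delta\le\exp\big((1/8+o(1))w^2\big). \tag{8}$$
The next theorem shows that neither the threshold in (6) nor the exponent in (8) can be improved. Its lower bounds concern plain risk minimization, without penalties.

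**Theorem 4.** *(i) There is a countable class of nonnegative losses satisfying (1), with*
$$W_n\le\sqrt{2\log n}+C\qquad\text{for all }n,$$
*such that for every $n$ and every rule there is a $P\in\mathcal P_1$ under which the excess risk is at least $1/2$ with probability at least $1/2$.*

*(ii) For all integers $M\ge C$ and $n\ge\sqrt M$, there is a finite class of nonnegative losses on a finite set, with*
$$\sup_tW_t\le\sqrt{2\log M}+C\qquad\text{and}\qquad\sup_{v>0}\Gamma(v)\le C\sqrt{\log M},$$
*such that for every rule based on $n$ observations there is a $P\in\mathcal P_1$ under which, with probability at least $1/2$, the excess risk is at least*
$$\frac1{6\sqrt n}\Big(\frac M{\log M}\Big)^{1/4}.$$

With $w=\sqrt{2\log M}+C$, the last bound equals $\exp((1/8+o(1))w^2)/\sqrt n$, which matches (8). Part (ii) also shows that $\Delta$ in Theorem 1 must be exponential in $\Gamma^2$. These are worst-case statements over classes. For a particular class, the constant may be much smaller.

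## 3. Proofs

Sections 3.1–3.3 prove the upper bounds, Section 3.4 proves the lower bounds valid for every class, and Section 3.5 proves Theorem 4.

### 3.1. An inequality for the loss vectors

Fix $P\in\mathcal P_v$. For $x\in\mathcal X$, let $y(x)$ be the vector with coordinates $(f(x)-Pf)/\sqrt v$, $f\in\mathcal F$, and one more coordinate equal to $1$. We write $u(g)$ for the $g$th coordinate of a vector $u$, and $\|u\|=\sup_g|u(g)|$. Every coordinate of $y$ has second moment at most $1$ under $P$.

The norm $\|y(x)\|$ is finite for every $x$. Indeed, by (1), there is a $b$ such that $\sup_f|f(x)-f(X_1)|\le b$ with probability greater than $1/2$. Chebyshev's inequality then gives $|f(x)-Pf|\le b+\sqrt{2v}$ for all $f$.

Put $\sigma(u_1,\dots,u_t)=\sup_g(\sum_iu_i(g)^2)^{1/2}$. Let $V_n$ be the least number $V\ge1$ such that
$$\mathbb E\Big\|\sum_{i=1}^t\varepsilon_iy(x_i)\Big\|\le V\,\sigma\big(y(x_1),\dots,y(x_t)\big)\qquad\text{for all }t\le n\text{ and }x_1,\dots,x_t. \tag{9}$$

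**Lemma 5.** *We have $V_n\le C(1+\Gamma(2v))$. If $v\ge1$, then also $V_n\le1+W_n$.*

*Proof.* Let $Q$ be the empirical measure of $x_1,\dots,x_t$, and let
$$s^2=\max\big(1,\ \sup_fQ(f-Pf)^2/v\big).$$
Then $\sigma(y(x_1),\dots,y(x_t))=s\sqrt t$, $\|Qy\|\le s$ and $v(Q)\le s^2v$. Writing $y(x_i)=(y(x_i)-Qy)+Qy$ shows that the left side of (9) is at most
$$\sqrt{t/v}\ \rho(x_1,\dots,x_t)+s\sqrt t.$$
If $v\ge1$, then $\rho\le W_ns\sqrt v$, which proves the second claim.

For the first claim, let $P'=(1-s^{-2})P+s^{-2}Q$. Since $P'(f-Pf)^2\le2v$, we have $P'\in\mathcal P_{2v}$. The variance is concave in the distribution, so $d_Q\le s\,d_{P'}$. By (A2),
$$\rho\le C\gamma_2(\mathcal F,d_Q)+\sqrt{v(Q)}\le Cs\sqrt{2v}\,\Gamma(2v)+s\sqrt v.\qquad\square$$

The next lemma is a self-bounding argument of the kind used by Rudelson [19].

**Lemma 6.** *Let $U_1,\dots,U_t$, $t\le n$, be independent bounded random vectors with values in $y(\mathcal X)\cup\{0\}$. Put $A=\sup_g\sum_i\mathbb EU_i(g)^2$ and $\sigma=\sigma(U_1,\dots,U_t)$. For every $b>0$,*
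$$\mathbb E\sup_g\sum_{i=1}^t\min\big(U_i(g)^2,b^2\big)\le A+4bV_n\,\mathbb E\sigma. \tag{10}$$
*If $\|U_i\|\le b$ for all $i$, then*
$$\mathbb E\sigma^2\le2A+16b^2V_n^2. \tag{11}$$

*Proof.* The map $z\mapsto\min(z^2,b^2)$ is $2b$-Lipschitz. By (A1), the left side of (10) is at most $A+4b\,\mathbb E\|\sum_i\varepsilon_iU_i\|$. Now apply (9) conditionally on the $U_i$.

If $\|U_i\|\le b$, the left side of (10) equals $\mathbb E\sigma^2$. Since $4bV_n\mathbb E\sigma\le\frac12\mathbb E\sigma^2+8b^2V_n^2$, we obtain (11). $\square$

### 3.2. Bounding the envelope

The following proposition is the core of the argument. It is related to the Dvoretzky–Rogers lemma [10] and to the extraction of $\ell_\infty$-like subsequences by Alon and Milman [2]. Its second step passes to subsets until a norm stabilizes, an idea that goes back to James [13]. Here we may only select and repeat points, because linear combinations of loss vectors need not be loss vectors.

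**Proposition 7.** *For each $\eta\in(0,1)$ there is an $m_0(\eta)$ such that, if $m\ge m_0(\eta)$ and $V_m\le1+(1-\eta)\sqrt{2\log m}$, then*
$$P\{\|y\|>b\}\le\frac{m^{1-\eta}}{b^2}\qquad\text{for all }b>0.$$

*Proof.* Write $K=m^{1-\eta}$, $V=V_m$ and $\theta=\eta/2$. Asymptotic notation refers to $m\to\infty$ and depends only on $\eta$. Suppose that the bound fails for some $b$.

*Step 1: many large vectors with small $\sigma$.* The norm $\|y\|$ is finite and $\sum_{j\ge0}\frac34 4^{-j}=1$. Hence some $a=2^jb$ satisfies
$$P\{a<\|y\|\le2a\}>\frac{3K}{4a^2}.$$
Conditionally on this event, each coordinate of $y$ has second moment at most $4a^2/(3K)$. Apply (11) to $t=\lfloor K\rfloor$ independent vectors with this conditional law. It gives $\mathbb E\sigma^2\le(8/3+64V^2)a^2$.

We can therefore fix $u_1,\dots,u_t\in y(\mathcal X)$ such that, with $\sigma(S)=\sigma(u_i:i\in S)$,
$$a^2\le\sigma(S)^2\le67V^2a^2\qquad\text{for all nonempty }S\subset\{1,\dots,t\}. \tag{12}$$

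*Step 2: a subset whose $\sigma$ is almost attained on many disjoint blocks.* Let $\ell=(48V/\theta)^2$. Call $T\subset S$ a *block of $S$* if
$$|T|\le\ell\qquad\text{and}\qquad\sigma(T)^2>(1-\theta)\sigma(S)^2.$$
Call $S$ *rich* if it has at least $|S|/(2\ell)$ disjoint blocks. We claim that if $S$ is not rich and $|S|\ge24/\theta$, then there is $S''\subset S$ with
$$|S''|\ge\frac\theta{48}|S|,\qquad\sigma(S'')^2\le\Big(1-\frac\theta2\Big)\sigma(S)^2. \tag{13}$$

Remove from $S$ a maximal family of disjoint blocks. The remainder $S'$ has at least $|S|/2$ elements and contains no block of $S$. Form $S''$ by keeping each element of $S'$ independently with probability $\theta/12$. With $\tau=\sigma(S)/\sqrt\ell$, inequality (10) gives
$$\mathbb E\sup_g\sum_{i\in S''}\min\big(u_i(g)^2,\tau^2\big)\le\frac\theta{12}\sigma(S)^2+4\tau V\sigma(S)=\frac\theta6\sigma(S)^2.$$
By Markov's inequality, this supremum is at most $\theta\sigma(S)^2/2$ with probability at least $2/3$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. With that probability,
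$$|S''|\ge\lfloor\theta|S|/24\rfloor\ge\theta|S|/48.$$
Fix an outcome with both properties.

For each $g$, the set $\{i\in S':|u_i(g)|>\tau\}$ has at most $\ell$ elements. It is not a block, so it contributes at most $(1-\theta)\sigma(S)^2$ to $\sum_{i\in S''}u_i(g)^2$. The remaining indices contribute at most $\theta\sigma(S)^2/2$. This proves (13).

Start from $\{1,\dots,t\}$ and apply (13) as long as the current set is not rich. By (12), there can be at most $J=(2/\theta)\log(67V^2)=O(\log\log m)$ steps. All sets encountered have at least $t(\theta/48)^J=m^{1-\eta-o(1)}$ elements, which exceeds $24/\theta$ for large $m$. The process therefore ends at a rich set $S$. Since $\ell=O(\log m)$, this set has disjoint blocks $T_1,\dots,T_L$ with
$$m^{1-\eta-o(1)}\le L\le m.$$

*Step 3: a large Rademacher average.* Choose coordinates $g_j$ such that
$$s_j^2:=\sum_{i\in T_j}u_i(g_j)^2>(1-\theta)\sigma(S)^2.$$
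Repeat each $u_i$, $i\in S$, exactly $\nu=\lfloor m^\eta\rfloor$ times. As $\nu|S|\le m$, inequality (9) gives
$$\mathbb E\Big\|\sum_{i\in S}\xi_iu_i\Big\|\le V\sigma(S),$$
where the $\xi_i$ are independent and each is $\nu^{-1/2}$ times a sum of $\nu$ independent signs.

Let $Z_j=\sum_{i\in T_j}\xi_iu_i(g_j)$, and let $j^*$ be the first maximizer of $|Z_j|$. Reversing the signs of all $\xi_i$ with $i\notin T_j$ preserves their joint law, the value of $Z_j$, and the event $\{j^*=j\}$. By convexity,
$$\mathbb E\Big[\mathbf 1_{\{j^*=j\}}\Big|\sum_{i\in S}\xi_iu_i(g_j)\Big|\Big]\ge\mathbb E\big[\mathbf 1_{\{j^*=j\}}|Z_j|\big].$$
Summing over $j$ yields $V\sigma(S)\ge\mathbb E\max_j|Z_j|$.

The variables $Z_j/s_j$ are independent. Each has variance $1$ and is a sum of independent centered terms bounded by $\nu^{-1/2}$. For fixed $\beta\in(0,1)$, (A4) gives
$$\mathbb P\big\{Z_j/s_j>\beta\sqrt{2\log L}\big\}\ge L^{-\beta^2(1+o(1))}.$$
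With probability tending to one, at least one of these $L$ events occurs. Since $\beta<1$ is arbitrary,
$$V\ge(1-o(1))\sqrt{2(1-\theta)\log L}\ge(1-o(1))\sqrt{(1-\eta/2)(1-\eta)}\,\sqrt{2\log m}.$$
For large $m$, this contradicts the assumption on $V$. $\square$

### 3.3. Bounding the estimation error

**Proposition 8.** *Suppose that $K\ge1$ and $P\{\|y\|>b\}\le K/b^2$ for all $b>0$. Then*
$$\mathbb E\sup_{f\in\mathcal F}|P_nf-Pf|\le15V_n\sqrt{Kv/n}.$$
*Moreover, for every $\Delta\ge V_n^2\sqrt K$, condition (3) implies that (4) holds with probability at least $1-\delta$.*

*Proof.* Let $V=V_n$ and $U_i=y(X_i)\mathbf 1_{\{\|y(X_i)\|\le b\}}$. By (9) and (11),
$$\mathbb E\Big\|\sum_{i=1}^n\varepsilon_iU_i\Big\|\le V\big(\sqrt{2n}+4bV\big). \tag{14}$$
The tail assumption gives $P(\|y\|\mathbf 1_{\{\|y\|>b\}})\le2K/b$. By symmetrization,
$$\mathbb E\sup_f|P_nf-Pf|\le\frac{2\sqrt v}n\Big(V\sqrt{2n}+4bV^2+\frac{2nK}b\Big).$$
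Taking $b=\sqrt{nK}/V$ proves the first claim.

For the second, let $\lambda=n\alpha^2v$ and $b=\sqrt{nK/\lambda}$, so that $nP\{\|y\|>b\}\le\lambda$. Define
$$h_f(x)=\phi\big(\alpha(f(x)-Pf-r)\big)-\phi(-\alpha r),\qquad Z=\sup_f\sum_{i=1}^n\big(h_f(X_i)-Ph_f\big).$$
The value $h_f(x)$ is an $\alpha\sqrt v$-Lipschitz function, vanishing at zero, of the $f$th coordinate of $y(x)$. Also $|h_f|\le2$, $|h_f-Ph_f|\le2$ and $n\operatorname{Var}_Ph_f\le\lambda$.

Symmetrize, and split the observations according to whether $\|y(X_i)\|\le b$. For those below the threshold use contraction and (14), and for the others use $|h_f|\le2$. This gives
$$\mathbb EZ\le2V\sqrt{2\lambda}+8V^2\sqrt K+4\lambda\le C(\lambda+\Delta).$$
By (A3), there is a universal $C_1$ such that, with probability at least $1-\delta/2$,
$$Z\le C_1\big(\lambda+\Delta+\log(2/\delta)\big).$$
Since $\phi(x)\le x+x^2/2$ and $\alpha r\le1$, for every $f$,
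$$\sum_{i=1}^n\phi\big(\alpha(f(X_i)-Pf-r)\big)\le Z-n\alpha r+\frac{n\alpha^2(v+r^2)}2\le Z+\frac\lambda2-\frac{n\alpha r}2.$$
By (3), $n\alpha r=C(\lambda+\Delta+\log(2/\delta))$. If the constant in (3) exceeds $2C_1+1$, the right side is negative on the above event. Monotonicity of $\phi$ then gives $\hat\mu_f\le Pf+r$ for all $f$.

The same argument applied to $-f$ and $x\mapsto-\phi(-x)$ gives $\hat\mu_f\ge Pf-r$. The excess risk bound follows. $\square$

*Proof of Theorem 1(i).* By Lemma 5, $V_n\le V:=C(1+\Gamma(2v))$ for all $n$. Apply Proposition 7 with $\eta=1/2$ and $m=\lceil\max(m_0(1/2),e^{2V^2})\rceil$, and then Proposition 8 with $K=\sqrt m$. Both $V^2\sqrt K$ and $15V\sqrt K$ are at most $\exp(C+C\Gamma(2v)^2)$. $\square$

*Proof of the upper bounds in Theorem 3.* By Lemma 5, $V_n\le1+W_n$ for all $n$. Hence (6) permits the use of Proposition 7, and Proposition 8 applies with $K=m$. $\square$

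### 3.4. Lower bounds for every class

We use a hypercube prior of Assouad's type. Let $P=N^{-1}\sum_{j=1}^NP^{(j)}$ be an average of probability measures, with $v(P)<\infty$, and let $\pi$ be a permutation of $\{1,\dots,N\}$. For $\varepsilon\in\{-1,1\}^N$, put
$$P_\varepsilon=\frac1N\sum_{j=1}^N\Big(\frac{1+\varepsilon_j}2P^{(j)}+\frac{1-\varepsilon_j}2P^{(\pi(j))}\Big).$$
Then $P_\varepsilon\le2P$, so $v(P_\varepsilon)\le2v(P)$. Moreover,
$$P_\varepsilon f-Pf=\frac1{2N}\sum_{j=1}^N\varepsilon_jz_j(f),\qquad z_j(f)=P^{(j)}f-P^{(\pi(j))}f. \tag{15}$$

Take $\varepsilon$ uniform. Generate each observation by drawing a uniform index $j$ and then sampling from the corresponding component. Let $S$ be the set of indices drawn. Given the indices, the observations and $(\varepsilon_j)_{j\in S}$, the remaining signs are independent and uniform.

*Proof of the lower bound in Theorem 3.* Fix $x_1,\dots,x_t$ with $t\le n$, and let $P=Q$ be their empirical measure. Let the $P^{(j)}$ list each $\delta_{x_i}$ exactly $\nu=\lceil2n/t\rceil$ times, so that $2n\le N=\nu t\le3n$.

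By the symmetry of the unseen signs, any estimator has expected error at least
$$\frac1{2N}\mathbb E\sup_f\Big|\sum_{j\notin S}\varepsilon_jz_j(f)\Big|.$$
Each index is unseen with the same probability, which is at least $1/2$. Average over a uniform $\pi$ and apply Jensen's inequality to $S$ and $\pi$. For $v=2\max(1,v(Q))$, this gives
$$R_n(v)\ge\frac1{4N}\mathbb E\sup_f\Big|\sum_{j=1}^N\varepsilon_j(P^{(j)}f-Qf)\Big|.$$
A sum of $\nu$ independent signs is symmetric and has mean absolute value at least $\sqrt{\nu/3}$. Another application of Jensen's inequality gives
$$R_n(v)\ge\frac{\rho(x_1,\dots,x_t)}{4\sqrt{3N}}\ge\frac{\rho(x_1,\dots,x_t)}{12\sqrt n}.$$
Divide by $\sqrt v$ and take the supremum over the points. $\square$

*Proof of Theorem 1(ii).* Fix $P\in\mathcal P_v$ and a decomposition $P=t^{-1}\sum_{a=1}^tQ_a$ into probability measures. Take $\mathrm{pen}(f)=-Pf$, which is a penalty because $\|y(x)\|<\infty$.

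Let $N=t^2\lceil n/t^2\rceil$. Index the components by triples $j=(a,b,l)$ with $a,b\le t$ and $l\le N/t^2$, and set $P^{(a,b,l)}=Q_a$ and $\pi(a,b,l)=(b,a,l)$. The penalized risk of $f$ under $P_\varepsilon$ is given by (15). After averaging over the unseen signs, every rule has Bayes excess risk at least
$$\frac1{2N}\Big(\mathbb E\sup_f\sum_{j=1}^N\varepsilon_jz_j(f)-\mathbb E\sup_f\sum_{j\in S}\varepsilon_jz_j(f)\Big). \tag{16}$$

Let $G$ be the centered Gaussian process with covariance $t^{-1}\sum_a(Q_af-Pf)(Q_ag-Pg)$. Since $|Q_af-Pf|\le\sqrt{tv}$, each supremum in (16) is a fixed Lipschitz function of $t^2$ sums of signs. For each pair $(a,b)$, the fraction of its indices that belong to $S$ tends in probability to $1-e^{-1}$. By the central limit theorem in $\mathbb R^{t^2}$ and boundedness in $L_2$, the two expectations divided by $\sqrt N$ converge to
$$\sqrt2\,\mathbb E\sup_fG(f)\qquad\text{and}\qquad\sqrt{2(1-e^{-1})}\,\mathbb E\sup_fG(f).$$
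Therefore $\liminf_n\sqrt n\,\mathcal E_n(2v)\ge c\,\mathbb E\sup_fG(f)$.

On any finite subclass, the covariance of $G$ can be made arbitrarily close to the covariance under $P$. To see this, choose a finite partition $(B_i)$ on which conditional expectation approximates the given functions in $L_2(P)$. Take $\lfloor tP(B_i)\rfloor$ of the $Q_a$ equal to $P(\cdot\mid B_i)$, take the others equal to the normalized remainder, and let $t\to\infty$. The majorizing measure theorem (A2) completes the proof. $\square$

### 3.5. Proof of Theorem 4

As in [9], the best function is hidden among many others that agree with it on the sample. The difficulty is to keep the complexity small under every distribution. We use a random code with the usual lossless expansion property, and add losses whose variance is large whenever the distribution is concentrated on a few columns.

Write $[M]=\{1,\dots,M\}$. The *columns* of the grid $[M]\times[q]$ are the sets $D_j=\{j\}\times[q]$.

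**Lemma 9.** *Let $k,M$ be integers with $1\le k\le M/16$, and let $q=M^{10}$. There is a family $\mathcal A$ of $q^k$ subsets of the grid, each with exactly one point in every column, such that any $L\le M^2$ distinct members satisfy*
$$\sum_{l=1}^L|A_l|-\Big|\bigcup_{l=1}^LA_l\Big|\le4kL. \tag{17}$$
*In particular, two distinct members share at most $M/2$ points.*

*Proof.* Choose the point of each member in each column independently and uniformly. Fix $L$ members and reveal their $LM$ points in turn. Each point repeats an earlier one with conditional probability at most $L/q$. The probability of at least $4kL$ repetitions is thus at most $(L^2M/q)^{4kL}\le q^{-2kL}$. There are at most $q^{kL}$ choices of the members, and $\sum_{L\ge1}q^{-kL}<1$. $\square$

Adjoin a point $o$ to the grid. For $p\in(0,1]$ and $A\in\mathcal A$, let
$$P_A=(1-p)\delta_o+p\operatorname{Unif}(A).$$

**Lemma 10.** *Suppose that $n<k$ or that $p=k/(4n)$. If $A$ is uniform on $\mathcal A$, then any guess of $A$ based on $n$ observations from $P_A$ is correct with probability at most $1/2$.*

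*Proof.* The pattern recording which observations equal $o$, and in which columns the others lie, is independent of $A$. With probability at least $3/4$, at most $k-1$ observations differ from $o$. Given such a pattern, the sample takes at most $q^{k-1}$ values, so a guess is correct with probability at most $1/q$. Finally, $1/4+1/q\le1/2$. $\square$

For the rest of this section, $M$ is large and $k=\lfloor\sqrt{M/\log M}\rfloor$.

Let $Q$ be a finitely supported law on a set containing the grid. Let $\xi(f)$ denote one of two processes: the centered Gaussian process with covariance $\operatorname{Cov}_Q$, or, when $Q$ is the empirical measure of $x_1,\dots,x_t$, the process $t^{-1/2}\sum_i\varepsilon_i(f(x_i)-Qf)$. Both are linear in $f$ and sub-Gaussian with variance parameter $\operatorname{Var}_Qf$. Set
$$\kappa=\sum_xQ\{x\}(1-Q\{x\}),\qquad u=M\max_jQ(D_j)(1-Q(D_j)).$$

**Lemma 11.** $\ \mathbb E\max_{A\in\mathcal A}|\xi(\mathbf 1_A)|\le C\sqrt{\kappa+u}$.

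*Proof.* Let $D$ be a column of largest mass. Each $A\cap D$ is a singleton, so
$$\mathbb E\max_A|\xi(\mathbf 1_{A\cap D})|\le\Big(\sum_x\mathbb E\,\xi(\mathbf 1_{\{x\}})^2\Big)^{1/2}=\sqrt\kappa.$$
Every other column has mass at most $1/2$, and hence at most $2u/M$. Together these columns have mass at most $2u$.

Order $\mathcal A$ by decreasing $Q(A\setminus D)$. For $L\le M^2$, (17) gives
$$\sum_{l\le L}Q(A_l\setminus D)\le2u+\frac{8kLu}M.$$
Consequently, for every $L\le q^k$,
$$Q(A_L\setminus D)\le\frac{2u}L+\frac{10ku}M.$$
Since $\log(L+1)\le11k\log M$ and $k^2\log M\le M$, we have $Q(A_L\setminus D)\log(L+1)\le112u$. By (A5), $\mathbb E\max_A|\xi(\mathbf 1_{A\setminus D})|\le C\sqrt u$. $\square$

*Proof of Theorem 4(i).* Let $\mathcal X$ be the disjoint union of the grids $\mathcal X_M$ over all sufficiently large $M$, with their families $\mathcal A_M$. The class consists of the functions
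$$1-\mathbf 1_A\quad(A\in\mathcal A_M),\qquad1+\sqrt M\,\mathbf 1_D\quad(D\text{ a column of }\mathcal X_M).$$
It is countable and satisfies (1).

Let $Q$ be the empirical measure of $t\le n$ points, let $\xi$ be the corresponding Rademacher process, and put $s^2=\max(1,v(Q))$. At most $t$ columns contain one of the points. By (A5), the column losses contribute at most $s\sqrt{2\log(2n)}$ to $\rho$.

Let $Z_M=\max_{A\in\mathcal A_M}|\xi(\mathbf 1_A)|$. Since $\kappa\le1$ and $u\le v(Q)$, Lemma 11 gives $\mathbb EZ_M\le Cs$. By (A6), $\operatorname{Var}Z_M\le2Q(\mathcal X_M)$. Hence
$$\mathbb E\sup_MZ_M\le Cs+\Big(\sum_M\operatorname{Var}Z_M\Big)^{1/2}\le(C+2)s.$$
This proves the bound on $W_n$.

Given $n$, choose $M$ with $k>n$, and take $p=1$. Then $P_A\in\mathcal P_1$ for all $A\in\mathcal A_M$. The loss $1-\mathbf 1_A$ has risk $0$, and every other loss has risk at least $1/2$. Lemma 10 completes the proof. $\square$

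*Proof of Theorem 4(ii).* Let $\mathcal X$ be one grid together with $o$. Choose subsets $B_1,\dots,B_M$ of the grid such that any two points of $\mathcal X$ are separated by at least $M/4$ of them. For large $M$, independent uniform subsets have this property with positive probability, since by Hoeffding's inequality a given pair fails with probability at most $e^{-M/8}$. Averaging over $j$ shows that
$$\max_j\operatorname{Var}_Q\mathbf 1_{B_j}\ge\kappa/8\qquad\text{for every }Q.$$

Put $p=k/(4n)$ and $H=p^{-1/2}$. The class consists of
$$H(1-\mathbf 1_A)\ \ (A\in\mathcal A),\qquad H(1+\sqrt M\,\mathbf 1_{D_j})\ \text{ and }\ H(1+\mathbf 1_{B_j})\ \ (j\in[M]).$$
Then $v(Q)\ge H^2\max(u,\kappa/8)$. Apply Lemma 11 to the first family and (A5) to the other $2M$ functions. For both choices of $\xi$,
$$\mathbb E\sup_f|\xi(f)|\le\big(\sqrt{2\log(4M)}+C\big)\sqrt{v(Q)}.$$
This gives the bound on $W_t$ and, by (A2), the bound on $\Gamma(v)$.

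Each $P_A$ belongs to $\mathcal P_1$. Under $P_A$, the loss $H(1-\mathbf 1_A)$ has risk $H(1-p)$, and all other losses have risk at least $H(1-p/2)$. By Lemma 10, for some $A$ the excess risk is, with probability at least $1/2$, at least
$$\frac{Hp}2=\frac14\sqrt{\frac kn}\ge\frac1{6\sqrt n}\Big(\frac M{\log M}\Big)^{1/4}.\qquad\square$$

## 4. Applications

### 4.1. Ordinary empirical risk minimization

Theorem 3 has a consequence whose hypothesis is purely statistical. If any estimator does sufficiently better than $\sqrt{\log n/n}$, then empirical averages already have the optimal rate in expectation.

**Corollary 12.** *Suppose that $\mathcal F$ contains a nonconstant function and that*
$$\liminf_{n\to\infty}\sqrt{n/\log n}\ R_n^*<1/17.$$
*Then there is a constant $C_{\mathcal F}$ such that, for all $n\ge2$, $v\ge1$ and $P\in\mathcal P_v$,*
$$\mathbb E\sup_f|P_nf-Pf|\le C_{\mathcal F}\sqrt v\,R_n^*.$$

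*Proof.* The lower bound of Theorem 3 gives $W_m\le\sqrt{\log m}$ for arbitrarily large $m$. Thus (6) holds with $\eta=1-2^{-1/2}$. Since $W_n\ge W_2>0$, the claim follows from (7) and the same lower bound. $\square$

Robust estimation still improves the constant, even at a fixed confidence level. If $\sup_nW_n\le w$, then (7) gives ordinary empirical risk minimization the constant $\exp((1/4+o(1))w^2)$, which is the square of (8). The following example attains it.

On $\{0,1,\dots,M\}$, with $M\ge4$ and $H=\sqrt{nM}$, take
$$f_0\equiv H\Big(1-\frac1{2n}\Big),\qquad f_j=H(1-\mathbf 1_{\{j\}}),\qquad P\{j\}=\frac1{nM}\qquad(1\le j\le M).$$
Then $P\in\mathcal P_1$, and $\sup_tW_t\le\sqrt{2\log(2M)}$ by (A5). With probability at least $1-e^{-1}$, some $j\ge1$ is observed. The empirical risk minimizer then differs from $f_0$, and its excess risk is at least $\frac14\sqrt{M/n}$.

### 4.2. Mean estimation in normed spaces

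The *weak variance* of a random vector $Y$ in a normed space is the largest variance of $\langle\tau,Y\rangle$ over the dual unit ball. For Gaussian data, the minimax error of mean estimation is governed by $\mathbb E\|Y-\mathbb EY\|$; see Depersin and Lecué [8]. The heavy-tailed upper bounds in [8, 15] involve a Rademacher average instead. For $\ell_p$ norms and identity covariance, Aden-Ali et al. [1] show that the Gaussian rate is attainable in expectation, except for small samples.

For general norms, our construction gives an exponential gap at arbitrarily large sample sizes. The gap persists when the Gaussian benchmark is maximized over all covariances of the same weak variance.

**Theorem 13.** *Let $k\ge4$ be a power of two. There is a norm on $\mathbb R^d$, $d=k^{33}$, with the following properties.*

1. *For every Gaussian law of weak variance at most $1$, the sample mean has expected error at most $C\sqrt{(\log k)/n}$.*
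2. *For every $n\ge k$ and every estimator, there is a law of weak variance at most $1$ under which the error is at least $\frac18\sqrt{k/n}$ with probability at least $1/2$.*

*Proof.* Apply Lemma 9 with $M=k^3$, and index the coordinates by the $d=Mq$ grid points. Let $T$ consist of the vectors $\sqrt M e_x$, the rows of a $d\times d$ Hadamard matrix, and the vectors $\mathbf 1_A$ for $A\in\mathcal A$. Put $\|z\|=\max_{\tau\in T}|\langle\tau,z\rangle|$.

Let $Y$ be centered Gaussian with weak variance at most $1$. The first two families in $T$ give $\mathbb EY_x^2\le1/M$ and $\sum_x\mathbb EY_x^2\le1$.

Take any $L=M^2$ members $A_1,\dots,A_L$ of $\mathcal A$, and let $A_l'$ be the part of $A_l$ that lies in none of the others. By (17), $\sum_l|A_l\setminus A_l'|\le8kL$. The standard deviation of $\langle\mathbf 1_{A_l},Y\rangle$ is at most
$$\frac{|A_l\setminus A_l'|}{\sqrt M}+\Big(M\sum_{x\in A_l'}\mathbb EY_x^2\Big)^{1/2}.$$
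The average of these bounds over $l$ is at most $8k/\sqrt M+\sqrt{M/L}\le9/\sqrt k$. Thus fewer than $M^2$ members of $\mathcal A$ have standard deviation above $9/\sqrt k$. By (A5),
$$\mathbb E\|Y\|\le\sqrt{2\log(4d+2M^2)}+9\sqrt{\frac{2\log(2q^k)}k}\le C\sqrt{\log k}.$$
This proves the first claim.

For the second, let $p=k/(4n)$ and $Y=p^{-1/2}e_X$, where $X\sim P_A$ and $e_o=0$. The weak variance of $Y$ is at most $1$, and its mean is $\sqrt p\,\mathbf 1_A/M$. For distinct members of $\mathcal A$, these means are at least $\sqrt p/2$ apart. An error below $\sqrt p/4=\frac18\sqrt{k/n}$ therefore identifies $A$, and Lemma 10 applies. $\square$

## Appendix: Standard inequalities

All index sets are countable, and the displayed means are assumed to exist.

**(A1) Symmetrization and contraction** [4, Chapter 11]. For independent $X_i$,
$$\mathbb E\sup_h\sum_i\big(h(X_i)-\mathbb Eh(X_i)\big)\le2\,\mathbb E\sup_h\sum_i\varepsilon_ih(X_i).$$
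The same holds with absolute values on both sides. If $\psi$ is $b$-Lipschitz, $\psi(0)=0$ and $T\subset\mathbb R^t$ is bounded, then
$$\mathbb E\sup_{z\in T}\sum_i\varepsilon_i\psi(z_i)\le b\,\mathbb E\sup_{z\in T}\sum_i\varepsilon_iz_i.$$

**(A2) Generic chaining and majorizing measures** [21]. If each increment $\xi_f-\xi_g$ is sub-Gaussian with variance parameter $d(f,g)^2$, then $\mathbb E\sup_{f,g}|\xi_f-\xi_g|\le C\gamma_2(\mathcal F,d)$. If $\xi$ is centered Gaussian with canonical metric $d$, then $\gamma_2(\mathcal F,d)\le C\sup_{\mathcal F_0}\mathbb E\max_{f\in\mathcal F_0}\xi_f$, where $\mathcal F_0$ ranges over finite subclasses.

**(A3) Talagrand's inequality in Bousquet's form** [5]. Let the $X_i$ be independent with law $P$, and suppose that $|h-Ph|\le b$ and $n\operatorname{Var}_Ph\le\lambda$ for all $h$. With probability at least $1-e^{-x}$, the variable $Z=\sup_h\sum_{i\le n}(h(X_i)-Ph)$ satisfies
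$$Z\le\mathbb EZ+\sqrt{2x(\lambda+2b\,\mathbb EZ)}+bx/3.$$

**(A4) Kolmogorov's lower bound** [14, Lemma 8.1]. For each $\zeta>0$ there are $x_0,a_0>0$ with the following property. If $Z$ has variance $1$ and is a sum of independent centered terms bounded in absolute value by $a$, then $\mathbb P\{Z>x\}\ge e^{-(1+\zeta)x^2/2}$ whenever $x\ge x_0$ and $ax\le a_0$.

**(A5) Sub-Gaussian maxima** [4, Chapter 2], [21]. If $\mathbb Ee^{z\xi_l}\le e^{z^2s_l^2/2}$ for all $z\in\mathbb R$, then
$$\mathbb E\max_{l\le N}|\xi_l|\le\sqrt{2\log(2N)}\,\max_ls_l,\qquad\mathbb E\sup_l|\xi_l|\le C\sup_ls_l\sqrt{\log(l+1)}.$$

**(A6) Variance of Rademacher suprema** [4, Chapter 3]. For bounded $T\subset\mathbb R^t$,
$$\operatorname{Var}\Big(\sup_{z\in T}\Big|\sum_i\varepsilon_iz_i\Big|\Big)\le2\sup_{z\in T}\sum_iz_i^2.$$
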